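# A Square-Root Law for Bellman–Whitney Widths: Ambiguity and Lost Overlap on Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman–Whitney interval records what offline data and a Lipschitz assumption reveal about a policy that leaves the logged support. We ask how its width is related to the probability $p$ that the policy never leaves. With $n$ transitions, noise level $\sigma$ and Lipschitz radius $L$, the width is at most $2L\sigma\sqrt{2n\log(1/p)}$. Our main results are two converses, with constants independent of the dimension. For a Gaussian random walk on any convex body, the long-horizon width is between $1/\pi$ and $1$ times this bound in the low-noise limit. Both constants are optimal, and a thickened version holds at every noise level. For symmetric convex supports, we prove a converse at every horizon and every rate of mean reversion, up to a universal dilation of the support. The sharp constant comes from averaging Whitney envelopes over all Lipschitz radii. This construction also strengthens the sharp reverse Cheeger inequality for convex sets.

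## 1. Introduction and Positioning

Saravanan and Salla (2026) study offline evaluation when Bellman equations are known only on the logged support and value functions are Lipschitz. They compute the identified interval by a backward recursion of McShane–Whitney envelopes. They evaluate its width for deterministic dynamics with one supported point per stage, and regard it as a difficulty of a different kind from those measured by overlap (their Remarks 5.4 and G.5).

The supported data also identify the probability $p$ that the whole target trajectory stays on the support. Its definition involves no metric. **Does $p$ nevertheless determine the width?**

For Gaussian dynamics on convex supports it does, up to universal constants. In the senses made precise below, the worst-case width over rewards satisfies

$$\text{width}\ \asymp\ L\sigma\sqrt{n\log(1/p)}.$$

**Contributions.** First, we bound the width by overlap for general sub-Gaussian dynamics. Second, we prove a long-horizon converse for every compact convex support, with optimal low-noise constants. Third, we prove a converse at every horizon for symmetric convex supports. Fourth, we show that the first converse needs convexity and the second needs its dilation.

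**Positioning relative to prior work.** Tang et al. (2020) introduced a Lipschitz value iteration for deterministic dynamics and bounded its width by the covering radius of the data. Khan et al. (2024) and Koo et al. (2026) treat one-step problems. We know of no earlier two-sided, dimension-free estimate of the sequential width for general convex supports.

Our upper bound is a standard concentration argument in the spirit of Marton (1996) and Djellout et al. (2004). The new content is in the converses.

The width is also a singular control cost. Atar and Budhiraja (2006) and Hynd (2012) characterize such costs by differential equations. Lifshits and Setterqvist (2015) study the related quadratic cost on an interval.

The closest geometric result is the sharp reverse Cheeger inequality of Parini (2017) and Brasco (2020), which descends from Pólya (1960). Theorem 4.2 implies it. The least gradient bound for solutions of $\Delta f=1$ is studied as *analytic content*, with estimates by perimeter and volume (Gardiner et al., 2018). The packing step in our second converse is due to Kuelbs and Li (1993).

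**Why a converse needs a new argument.** Up to the factor $2L$, the width is the least expected total push that keeps the process on the support. The quantity $\log(1/p)$ behaves like a least total *squared* push. A converse must show that rare large pushes are never much cheaper than frequent small ones, in any dimension.

**Organization.** Section 2 fixes the model, and Section 3 gives the upper bound. Sections 4 and 5 give the converses, and Section 6 gives counterexamples. Complete proofs are in the appendices.

## 2. Setup and the Ambiguity Recursion

Fix a target policy, with state–action process $X_1,\dots,X_H$ and logged supports $C_h$. Throughout, $\pi$ is the number $3.14\ldots$

Following Saravanan and Salla, call $(Q_h)$ *compatible* if each $Q_h$ is $L_h$-Lipschitz, $Q_{H+1}=0$, and

$$Q_h(c)=\mathbb E[R_h+Q_{h+1}(X_{h+1})\mid X_h=c],\qquad c\in C_h.$$

The identified set $\mathcal I$ consists of the values $\mathbb E Q_1(X_1)$. We assume it is nonempty and write $|\mathcal I|$ for its diameter.

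**The Gaussian model.** There is one action, the state space is Euclidean $\mathbb R^d$, and $L_h=L>0$. Every $C_h$ equals a compact set $C$ containing the initial state $s_1$. Since the state space is not compact, we allow unbounded Lipschitz functions. Put $n=H-1$. On $C$, the transitions are those of

$$Z_0=s_1,\qquad Z_k=\kappa Z_{k-1}+\sigma\xi_k,$$

where $\kappa\in[0,1]$, $\sigma>0$, and the $\xi_k$ are independent $N(0,I_d)$. Off $C$ this is only a reference chain, and nothing is assumed about the true transitions.

Write $Pf(x)=\mathbb E f(\kappa x+\sigma\xi_1)$ and define

$$u_0=\operatorname{dist}(\cdot,C),\qquad u_k(x)=\min_{c\in C}\{Pu_{k-1}(c)+|x-c|\},\qquad w_n=u_n(s_1).$$

This is the upper Bellman–Whitney recursion for zero rewards and unit radius. Part 1 of the next lemma is the corresponding case of the duality theorem of Saravanan and Salla.

**Lemma 2.1 (Width and pushes).**

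1. If $f_0,\dots,f_n$ are 1-Lipschitz, with $f_0\le0$ and $f_k\le Pf_{k-1}$ on $C$, then $f_n\le u_n$.
2. For all rewards, $|\mathcal I|\le2Lw_n$. If some compatible sequence is $L'$-Lipschitz with $L'\le L$, then $|\mathcal I|\ge2(L-L')w_n$.
3. The number $w_n$ is the minimum of $\mathbb E\sum_{k=1}^n|\delta_k|$ over adapted pushes such that $Y_0=s_1$ and $Y_k=\kappa Y_{k-1}+\sigma\xi_k+\delta_k\in C$.
4. The *ambiguity rate* $\alpha=\lim_n w_n/n$ exists.

Thus $2Lw_n$ is the largest width over all rewards, and zero rewards attain it.

Let $C^r=\{u_0\le r\}$ and $p_n(D)=\mathbb P(Z_1,\dots,Z_n\in D)$. We measure lost overlap by

$$\Phi_n(C)=\inf_{r\ge0}\Big\{nr+\sigma\sqrt{2n\log(1/p_n(C^r))}\Big\},$$

and over long horizons by

$$\omega(r)=\sigma\sqrt{2\limsup_n \tfrac1n\log(1/p_n(C^r))},\qquad \Phi=\inf_{r\ge0}\{r+\omega(r)\}.$$

The thickening $r$ accommodates thin supports, for which $p_n(C)$ can vanish while the width is finite.

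## 3. Overlap Controls the Width

Call a law *$\sigma$-concentrated* if $\log\mathbb E e^{t(f-\mathbb Ef)}\le\sigma^2t^2/2$ for every 1-Lipschitz $f$ and real $t$. Examples are $N(m,\sigma^2I_d)$ and any law on a set of diameter $2\sigma$.

**Theorem 3.1 (Overlap bound).** *In the general setting, suppose that $X_1$ is $\sigma_1$-concentrated, and that $X_h$ given $X_{h-1}=c$ is $\sigma_h$-concentrated for every $c\in C_{h-1}$. If $p=\mathbb P(X_h\in C_h\text{ for all }h)>0$, then*

$$|\mathcal I|\le2\Big(2\log(1/p)\sum_hL_h^2\sigma_h^2\Big)^{1/2}.$$

*In the Gaussian model, for every $r\ge0$,*

$$w_n\le2nr+\sigma\sqrt{2n\log(1/p_n(C^r))}.$$

*Hence $w_n\le2\Phi_n(C)$ and $\alpha\le2r+\omega(r)$.*

*Proof sketch; full proof in Appendix A.* The difference of two compatible sequences is a martingale until the trajectory leaves the support. If the trajectory never leaves, the martingale ends at zero. A large initial difference therefore forces $p$ to be small. □

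No closure assumption is used. For bounded $L_h\sigma_h$, the width is $o(H)$ as soon as $p=e^{-o(H)}$.

## 4. A Sharp Converse via Mixtures of Whitney Envelopes

Let $\lambda_1(D)$ be the first Dirichlet eigenvalue of $-\Delta$ on the interior of $D$.

**Theorem 4.1 (Long-horizon square-root law).** *Let $\kappa=1$ and let $C$ be compact and convex.*

1. *For all $r>0$ and $n\ge1$,*
$$w_n\ge n\,\frac{r\,\omega(r)}{\pi r+\omega(r)}-\operatorname{diam}C.$$
*Consequently $\Phi/8\le\alpha\le2\Phi$, in every dimension and at every noise level.*

2. *If $C$ has inradius $\rho>0$ and $\eta=\sigma^2\sqrt{\lambda_1(C)}$, then*
$$\frac{\eta}{\pi+2\sqrt{\pi\eta/\rho}}\le\alpha\le\omega(0)\le\eta.$$
*In particular, as $\sigma\to0$, every limit point of $\alpha/\omega(0)$ lies in $[1/\pi,1]$.*

3. *Both constants are optimal. For an interval the ratio tends to $1/\pi$. For Euclidean balls its lower limit tends to $1$ as $d\to\infty$.*

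The main ingredient is the following geometric statement.

**Theorem 4.2 (Convex calibration).** *For every bounded open convex $\Omega\subset\mathbb R^d$ there is a convex 1-Lipschitz $F:\mathbb R^d\to\mathbb R$ such that, in distributions,*

$$\Delta F\ge\frac2\pi\sqrt{\lambda_1(\Omega)}\;\mathbf 1_\Omega .$$

*Proof sketch; full proofs in Appendix B.* Let $e^{-V}$ be the first eigenfunction. Then $V$ is convex and $\Delta V=\lambda_1+|\nabla V|^2$, but $V$ is not Lipschitz. Its Whitney envelope of radius $t$ keeps this Laplacian where $|\nabla V|<t$ and is subharmonic elsewhere. Average the envelopes over $t$, giving the radii above $s$ total weight $1/(\lambda_1+s^2)$. The average has Laplacian at least $1$ on $\Omega$ and Lipschitz constant at most $\pi/(2\sqrt{\lambda_1})$. Combining it with $u_0$ gives a test sequence for Lemma 2.1(1). □

*Remark 4.3 (Reverse Cheeger inequality).* Testing against a smooth probability density $q$ compactly supported in $\Omega$ gives $\frac2\pi\sqrt{\lambda_1}\le\int|\nabla q|$. The infimum of the right side is the Cheeger constant, so this recovers the Parini–Brasco inequality. Theorem 4.2 adds that the bound is certified by the *gradient of a convex function*. A general vector field would not give a candidate value function.

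**Corollary 4.4 (Intersections and general noise).** *Let $\kappa=1$ and $\sigma\to0$.*

1. *For origin-symmetric convex bodies $D_1,\dots,D_m$ and $s_1=0$,*
$$\alpha\Big(\bigcap_iD_i\Big)\le(\pi+o(1))\Big(\sum_i\alpha(D_i)^2\Big)^{1/2}.$$
2. *Replace the Gaussian noise by any law with mean zero and identity covariance. For every convex body $C$, all limit points of $\alpha/\big(\sigma^2\sqrt{\lambda_1(C)}\big)$ lie in $[1/\pi,1]$.*

For example, the low-noise rate is of order $\sigma^2\sqrt d$ on $[-1,1]^d$ and of order $\sigma^2d$ on the unit ball.

## 5. A Converse at Every Horizon

The diameter term makes Theorem 4.1 uninformative at short horizons. For symmetric supports, a different argument removes it and also allows mean reversion.

**Theorem 5.1 (Nonasymptotic square-root law).** *There is a universal constant $K$ such that, for all $d,n\ge1$, $\sigma>0$, $\kappa\in[0,1]$, and all compact convex $C=-C$ with $s_1=0$,*

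$$K^{-1}\,\Phi_n(KC)\le w_n\le2\,\Phi_n(C).$$

*Proof sketch; full proof in Appendix C.* Take $\kappa=1$. With probability at least $1/2$, a path of length at most $2w_n$ corrects the walk into $C$. Such a path is a Lipschitz curve run on a monotone clock. We cover the curves by Gaussian packing and describe the clock coarsely on half of the stages. Anderson's inequality then removes the correction and closes the gaps between those stages. The packing cost is absorbed by dilating the support. Mean reversion is handled in blocks. □

## 6. Counterexamples and Scope

**Proposition 6.1.**

1. *For nonconvex compact $C\subset\mathbb R$ with $\kappa=\sigma=1$, the ratio $\alpha/\Phi$ can be arbitrarily small.*
2. *For symmetric intervals, $w_1/\Phi_1(C)$ can be arbitrarily small.*

The proof is in Appendix D. The first example has many shallow holes, which destroy overlap but are cheap to interpolate across. On such supports the metric does carry information that overlap misses.

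Our converses do not cover general feedback matrices or supports that vary with the stage. We have not optimized $K$.

## Impact Statement

The overlap bound gives a way to judge whether a Lipschitz analysis can be informative without solving a high-dimensional recursion. The converses show that, in the models studied, a better analysis cannot substantially narrow the worst-case interval. All conclusions depend on the assumed Lipschitz radius and noise model.

## A. The Recursion and the Upper Bound

### A.1. Proof of Lemma 2.1

Let $Tf(x)=\min_{c\in C}\{Pf(c)+|x-c|\}$. The map $T$ is monotone and commutes with adding constants. If $f$ is 1-Lipschitz, so is $Pf$. Then $Tf$ equals $Pf$ on $C$, and it is the largest 1-Lipschitz function that is at most $Pf$ on $C$.

Part 1 follows by induction. Since $u_k-Pu_{k-1}$ is 2-Lipschitz and vanishes on $C$, we also have

$$u_k\le Pu_{k-1}+2u_0.\tag{A.1}$$

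For part 2, let $Q,Q'$ be compatible and apply part 1 to $f_k=(Q_{H-k}-Q'_{H-k})/(2L)$. Conversely, if $Q$ is compatible and $L'$-Lipschitz, then both sequences $Q_h\pm(L-L')u_{H-h}$ are compatible.

For part 3, any admissible pushes satisfy

$$u_{n-k}(\kappa Y_{k-1}+\sigma\xi_k)\le u_{n-k}(Y_k)+|\delta_k|.$$

The left side has conditional mean $u_{n-k+1}(Y_{k-1})$. Summing, and using $u_0(Y_n)=0$, gives $w_n\le\mathbb E\sum_k|\delta_k|$. Equality holds when $Y_k$ is a Borel choice of minimizer in the definition of $u_{n-k}$.

For part 4, let $m_k=\max_Cu_k$. Then $u_k\le m_k+u_0$, so $m_{k+j}\le m_k+m_j$. Hence $m_n/n$ converges, and $0\le m_n-w_n\le\operatorname{diam}C$. □

### A.2. Proof of Theorem 3.1

Let $G_h=Q_h-Q'_h$ for compatible $Q,Q'$, and let $\tau$ be the first stage with $X_h\notin C_h$. Put

$$M_0=\mathbb EG_1(X_1),\qquad M_h=G_{h\wedge\tau}(X_{h\wedge\tau}).$$

We may assume $M_0>0$. Rewards cancel in the difference, so $M$ is a martingale. Its $h$th increment is conditionally sub-Gaussian with parameter $2L_h\sigma_h$. On $\{\tau>H\}$ we have $M_H=0$. The Chernoff bound gives

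$$p\le\exp\Big(-\frac{M_0^2}{8\sum_hL_h^2\sigma_h^2}\Big),$$

which proves the first claim.

In the Gaussian model, consider

$$S=\sum_{k=1}^n\big[u_{n-k}(Z_k)-Pu_{n-k}(Z_{k-1})\big].$$

Its terms are martingale differences with sub-Gaussian parameter $\sigma$. Rearranging,

$$S=u_0(Z_n)-w_n+\sum_{k=1}^{n-1}(u_{n-k}-Pu_{n-k-1})(Z_k).$$

If all $Z_k$ lie in $C^r$, then (A.1) gives $S\le2nr-w_n$. Therefore $p_n(C^r)\le\exp\big(-(w_n-2nr)_+^2/(2n\sigma^2)\big)$. □

## B. Proof of the Sharp Converse

### B.1. Proof of Theorem 4.2

Let $\lambda=\lambda_1(\Omega)$. Let $\phi>0$ be the first eigenfunction, normalized by $\max\phi=\phi(x_0)=1$. On a bounded convex domain $\phi$ is log-concave (Brascamp and Lieb, 1976). So $V=-\log\phi$ is smooth, convex and nonnegative on $\Omega$, and

$$\Delta V=\lambda+|\nabla V|^2.$$

For $t>0$ and $x\in\mathbb R^d$, define

$$V_t(x)=\inf_{y\in\Omega}\{V(y)+t|x-y|\}.$$

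This function is convex and $t$-Lipschitz, and $0\le V_t(x)\le t|x-x_0|$.

If $x\in\Omega$ and $|\nabla V(x)|<t$, convexity gives $V(y)\ge V(x)-t|x-y|$ for all $y\in\Omega$. Hence $V_t=V$ on the open set $U_t=\{x\in\Omega:|\nabla V(x)|<t\}$. The Laplacian of a convex function is a nonnegative measure, so

$$\Delta V_t\ge(\lambda+|\nabla V|^2)\,\mathbf 1_{U_t}.$$

Put $m(t)=2t/(\lambda+t^2)^2$. Then

$$\int_s^\infty m(t)\,dt=\frac1{\lambda+s^2},\qquad\int_0^\infty t\,m(t)\,dt=\frac{\pi}{2\sqrt\lambda}.$$

Thus $G=\int_0^\infty V_t\,m(t)\,dt$ is finite, convex and $\pi/(2\sqrt\lambda)$-Lipschitz. For every test function $\psi\ge0$, Fubini's theorem gives

$$\int G\,\Delta\psi\ \ge\ \int_\Omega\psi\,(\lambda+|\nabla V|^2)\int_{|\nabla V|}^\infty m(t)\,dt\,dx\ =\ \int_\Omega\psi .$$

Take $F=(2\sqrt\lambda/\pi)\,G$. □

### B.2. From Calibrations to Widths

Write $\Omega_r=\{u_0<r\}$, and let $B$ be standard Brownian motion.

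**Lemma B.1.** *Let $\kappa=1$, let $C$ be convex, and let $r,b>0$. Suppose $F$ is convex and 1-Lipschitz on $\mathbb R^d$, with $\Delta F\ge b$ on $\Omega_r$. Then*

$$w_n\ge n\Big(\frac2{\sigma^2b}+\frac1r\Big)^{-1}-\Big(\max_CF-F(s_1)\Big).$$

*Proof.* Fix $c\in C$ and $0<t\le\sigma^2$. Since $\Delta F\ge0$ everywhere, the heat equation gives

$$\frac{d}{dt}\mathbb EF(c+B_t)\ge\frac b2\,\mathbb P(c+B_t\in\Omega_r).$$

The function $u_0$ is convex, so $\mathbb Eu_0(c+B_t)\le Pu_0(c)$. By Markov's inequality, the probability above is at least $1-Pu_0(c)/r$. Integrating in $t$, with $a=\sigma^2b/2$, yields

$$PF(c)-F(c)\ge a-\frac ar\,Pu_0(c).$$

Hence $f=(rF+au_0)/(r+a)$ is 1-Lipschitz and satisfies $Pf-f\ge ra/(r+a)$ on $C$. Apply Lemma 2.1(1) to $f_k=f-\max_Cf+k\,ra/(r+a)$. □

### B.3. Proof of Theorem 4.1

Suppose $C^r$ has interior. Let $\phi\le1$ be its first eigenfunction, extended by zero. Brownian motion from $x$ stays in $C^r$ until time $t$ with probability at least $e^{-\lambda_1(C^r)t/2}\phi(x)$. Sampling it at multiples of $\sigma^2$ gives

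$$p_n(C^r)\ge e^{-\lambda_1(C^r)\sigma^2(n-1)/2}\,\mathbb E\phi(Z_1).$$

Therefore

$$\omega(r)\le\sigma^2\sqrt{\lambda_1(C^r)}.\tag{B.1}$$

For $r>0$, Theorem 4.2 on $\Omega_r$ and Lemma B.1 give

$$w_n\ge n\bigg(\frac{\pi}{\sigma^2\sqrt{\lambda_1(C^r)}}+\frac1r\bigg)^{-1}-\operatorname{diam}C.\tag{B.2}$$

*Part 1.* The first claim follows from (B.1) and (B.2). Also $\alpha>0$ by (B.2). Taking $r=3\alpha$ in $\alpha\ge r\omega(r)/(\pi r+\omega(r))$ gives $\omega(3\alpha)\le3\pi\alpha/2$. Thus $\Phi\le(3+3\pi/2)\alpha\le8\alpha$. The upper bound is Theorem 3.1.

*Part 2.* The set $C^r$ lies in the dilate of $C$ by $1+r/\rho$ about an incenter. Hence

$$\lambda_1(C^r)\ge\lambda_1(C)/(1+r/\rho)^2.\tag{B.3}$$

By (B.2), $1/\alpha\le\pi/\eta+\pi r/(\rho\eta)+1/r$. Choose $r=\sqrt{\rho\eta/\pi}$. The remaining inequalities are Theorem 3.1 and (B.1).

*Part 3.* We first bound $\alpha$ for any compact $C\subset[-R,R]$. Let $\nu$ be uniform on $[-R,R]$, let $f$ be 1-Lipschitz, and put $f_t(x)=\mathbb Ef(x+B_t)$. Then

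$$\int(Pf-f)\,d\nu=\int_0^{\sigma^2}\frac{f_t'(R)-f_t'(-R)}{4R}\,dt\le\frac{\sigma^2}{2R}.$$

Integrate (A.1) against $\nu$ and sum over $k$. Since $|w_n-\int u_n\,d\nu|\le2R$,

$$\alpha\le\frac{\sigma^2}{2R}+2\int u_0\,d\nu.\tag{B.4}$$

Now let $C=[-1,1]$, so that $\alpha\le\sigma^2/2$. Fix $0<\beta<\pi/2$ and let $\psi(x)=\cos\beta x$. We have $P\psi=e^{-\beta^2\sigma^2/2}\psi$. Moreover $\psi\ge\cos\beta$ on $C$, and $\psi\ge0$ on a fixed neighborhood of $C$. Gaussian tail bounds therefore give

$$P(\psi\mathbf 1_C)\le\big(e^{-\beta^2\sigma^2/2}+o(\sigma^2)\big)\psi\quad\text{on }C.$$

Iterating yields $\omega(0)\ge(\beta-o(1))\sigma^2$. Letting $\beta\uparrow\pi/2$ and using part 2 shows that $\alpha/\omega(0)\to1/\pi$.

For the unit ball with $d\ge2$, apply Lemma B.1 with $F(x)=|x|$ and $b=(d-1)/(1+r)$. Letting $\sigma\to0$ and then $r\to0$ gives $\liminf\alpha/\sigma^2\ge(d-1)/2$. On the other hand, $\omega(0)/\sigma^2\le\sqrt{\lambda_1(C)}$. This is the first positive zero of the Bessel function $J_{d/2-1}$, which is asymptotic to $d/2$. □

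### B.4. Proof of Corollary 4.4

*Part 1.* The Gaussian correlation inequality, stated in Appendix C.1, gives $p_n(\bigcap_iD_i)\ge\prod_ip_n(D_i)$. So $\omega(0)^2$ is subadditive under these intersections. Apply Theorem 4.1(2) to the intersection and to each $D_i$.

*Part 2.* Lemma 2.1 does not use Gaussianity. By Taylor's theorem and dominated convergence,

$$Pg-g=\tfrac12\sigma^2\Delta g+o(\sigma^2),$$

uniformly over functions $g$ with given bounds on their second and third derivatives.

For the lower bound, let $g$ be the calibration of $\Omega_r$, mollified at a scale below $r$. Lemma 2.1(1) gives

$$\alpha\ge\min_C(Pg-g)\ge\sigma^2\sqrt{\lambda_1(C^r)}/\pi-o(\sigma^2).$$

Let $r\to0$ and use (B.3).

For the upper bound, fix $\psi\in C_c^\infty(\operatorname{int}C)$ with $\int\psi^2=1$. Put $g(x)=\int u_{k-1}(x+y)\psi(y)^2\,dy$. Its derivatives are bounded independently of $k$ and $\sigma$, and $\Delta g(0)\le\int|\nabla\psi^2|\le2\|\nabla\psi\|_2$. Hence

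$$\int(u_k-u_{k-1})\psi^2=Pg(0)-g(0)\le\sigma^2\|\nabla\psi\|_2+o(\sigma^2).$$

Sum over $k$, let $\sigma\to0$, and take the infimum over $\psi$. □

## C. Proof of the Converse at Every Horizon

By scaling, assume $\sigma=1$. Until Appendix C.3, take $\kappa=1$ and write $\Lambda_m(D)=-\log p_m(D)$.

### C.1. Gaussian Tools

Let $\gamma$ be a standard Gaussian measure, and let $A,A'$ be closed symmetric convex sets. We use four known inequalities.

- $\gamma(A+x)\le\gamma(A)$ (Anderson, 1955).
- $\gamma(A+x)\ge e^{-|x|^2/2}\gamma(A)$, by the Gaussian density formula and symmetry.
- $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ (Royen, 2014).
- If $q=1-\gamma(A)<1$ and $t\ge1$, then $1-\gamma(tA)\le q\,(q/(1-q))^{(t-1)/2}$ (Borell, 1974).

For $x\le1/4$ we have $-\log(1-x)\le4x/3$. So when $q\le1/4$, Borell's inequality gives

$$-\log\gamma(3A)\le2q^2,\qquad-\log\gamma(5A)\le\tfrac4{27}\big(-\log\gamma(A)\big).\tag{C.1}$$

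**Lemma C.1.** *Let $D\subset\mathbb R^d$ be a symmetric convex body.*

1. *For a finite set $J$ of positive times and fixed points $y_k$,*
$$\mathbb P(Z_k\in y_k+D\text{ for all }k\in J)\le e^{-\Lambda_{|J|}(D)}.$$
2. *$\Lambda_{m+m'}(D)\ge\Lambda_m(D)+\Lambda_{m'}(D)$.*
3. *If $\gamma(D)\ge3/4$, then $\Lambda_n(79D)\le\frac12\Lambda_{\lceil n/2\rceil}(D)$.*

*Proof.* For part 1, condition on the $\xi_k$ with $k\notin J$. Then $(Z_k)_{k\in J}$ is a fixed translate of a walk with $|J|$ steps, and Anderson's inequality applies. For part 2, condition on the first $m$ steps and use part 1.

For part 3, let $j=\lfloor n/16\rfloor$ and $m=\lceil n/2\rceil$. Suppose $Z_{16i}\in4D$ for all $i\le j$, and $\xi_k\in5D$ for all $k\le n$. Then $Z_k\in(4+15\cdot5)D=79D$ for all $k\le n$. Since $(Z_{16i}/4)_i$ is a standard walk, Royen's inequality and (C.1) give

$$\Lambda_n(79D)\le\Lambda_j(D)+\tfrac4{27}\,n\Lambda_1(D).$$

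By part 2, $\Lambda_j\le\Lambda_m/8$ and $n\Lambda_1\le2\Lambda_m$. Finally, $1/8+8/27<1/2$. □

### C.2. The Random Walk

**Proposition C.2.** *Let $w=w_n$, $\varepsilon=w/\sqrt n$ and $D=C^{4w/n}$. There is a universal $K_0\ge1$ such that $\Lambda_n(K_0D)\le K_0\varepsilon^2$.*

*Proof.* Take optimal pushes from Lemma 2.1(3), and put $g_k=-\sum_{j\le k}\delta_j$. Then $Z_k\in C+g_k$.

**Step 1: the size of $D$.** We have $|\delta_k|\ge u_0(Y_{k-1}+\xi_k)$. The function $Pu_0$ is convex and even, so it is smallest at $0$. Thus $w\ge n\,\mathbb Eu_0(\xi_1)>0$, and Markov's inequality gives $\gamma(D)\ge3/4$.

Let $\rho\ge4w/n$ be the radius of the largest centered ball in $D$. At a contact point $\rho e$, symmetry and convexity give $D\subset\{|\langle e,x\rangle|\le\rho\}$. In particular $\rho\ge1$, because $\gamma(D)\ge3/4$.

Write $y=\langle e,x\rangle$. Let $F=y^2/(4\rho)$ for $|y|\le2\rho$, and $F=|y|-\rho$ otherwise. Lemma B.1, with $r=\rho$ and $b=1/(2\rho)$, gives

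$$w\ge\frac n{4\rho+1/\rho}-\frac\rho4\ge\frac n{5\rho}-\frac\rho4.$$

If $\rho^2\le n/5$, this implies $1/\rho\le7w/n$. Otherwise $1/\rho\le3/\sqrt n$. Hence

$$w/\rho\le\max(7\varepsilon^2,3\varepsilon).\tag{C.2}$$

**Step 2: small widths.** Suppose $\varepsilon<1/12$. By (C.2) and Markov's inequality, $\sum_k|\delta_k|\le\rho$ except with probability at most $3\varepsilon<1/4$. On that event every $Z_k$ lies in $2D$. Applying (C.1) in $\mathbb R^{dn}$ gives $\Lambda_n(6D)\le18\varepsilon^2$, as required.

Assume from now on that $\varepsilon\ge1/12$.

**Step 3: curve and clock.** The event $\mathcal E=\{\sum_k|\delta_k|\le2w\}$ has probability at least $1/2$. On $\mathcal E$, traverse the polygon $0,g_1,\dots,g_n$ at speed $2w/n$, and then stay at its end. This gives a $(2w/n)$-Lipschitz curve $\ell$ on $[0,n]$ with $\ell(0)=0$. It also gives times $t_1\le\dots\le t_n$ with $g_k=\ell(t_k)$.

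Put

$$\beta=\lfloor\rho n/(2w)\rfloor\ge2,\qquad N=\lfloor n/\beta\rfloor\le4w/\rho,\qquad\nu_k=\lfloor t_k/\beta\rfloor.$$

Then $\nu$ is nondecreasing with values in $\{0,\dots,N\}$. Also $|g_k-\ell(\beta\nu_k)|\le\rho$, so

$$Z_k\in\ell(\beta\nu_k)+2D.\tag{C.3}$$

**Step 4: counting clocks.** Split $\{1,\dots,n\}$ into $G=\min(n,4N+4)$ consecutive blocks whose sizes differ by at most one. Let $J$ be the union of the blocks on which $\nu$ is constant.

If $G=n$, then $|J|=n$. Otherwise at most $N$ blocks are omitted, each of size at most $2n/(4N+4)$. In both cases $|J|\ge m:=\lceil n/2\rceil$.

Record $\nu$ at the first and last time of each block. This record determines $J$ and the restriction of $\nu$ to $J$. It is a nondecreasing sequence, so the number of possible records is at most $\binom{2G+N}{N}\le2^{9N+8}$.

**Step 5: covering curves.** Consider all sequences $(\ell(i))_{i=0}^n$ with $\ell(0)=0$ and increments of length at most $2w/n$. Choose a maximal family $\mathcal N$ in which any two members satisfy $\ell(i)-\ell'(i)\notin D$ for some $i$.

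For $t>0$, the sets $2t\ell+(tD)^n$, $\ell\in\mathcal N$, are disjoint. The increment vector of $2t\ell$ has squared norm at most $16t^2\varepsilon^2$. By the shift inequality, the walk lies in each set with probability at least $\exp(-8t^2\varepsilon^2-\Lambda_n(tD))$. Therefore

$$\log|\mathcal N|\le8t^2\varepsilon^2+\Lambda_n(tD).$$

**Step 6: union bound and absorption.** By (C.3) and maximality, on $\mathcal E$ there is $\ell'\in\mathcal N$ with $Z_k\in\ell'(\beta\nu_k)+3D$ for all $k\in J$. For a fixed record and a fixed $\ell'$, Lemma C.1(1) bounds the probability of these inclusions by $e^{-\Lambda_m(3D)}$. Hence

$$\tfrac12\le2^{9N+8}\,|\mathcal N|\,e^{-\Lambda_m(3D)}.$$

Taking logarithms,

$$\Lambda_m(3D)\le7(N+1)+8t^2\varepsilon^2+\Lambda_n(tD).$$

Choose $t=237$. Lemma C.1(3), applied to $3D$, gives $\Lambda_m(3D)\ge2\Lambda_n(tD)$. These quantities are finite because $D$ has interior. So

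$$\Lambda_n(237D)\le7(N+1)+8\cdot237^2\varepsilon^2.$$

Finally, (C.2) and $\varepsilon\ge1/12$ give $N+1\le288\varepsilon^2$. □

### C.3. Mean Reversion and Conclusion

Let $\kappa<1$, and again put $w=w_n$ and $D=C^{4w/n}$. Set $m=\min(n,\lfloor1/(1-\kappa)\rfloor)$.

By induction, each $u_k$ is convex and even. Thus $u_m\ge w_m$ on $C$, and so $u_m\ge w_m+u_0$ everywhere. Applying $T$ repeatedly gives $w_{m+k}\ge w_m+w_k$. Hence $w_m\le2mw/n$.

Let $Y$ be optimally pushed for $m$ steps. The process

$$\widetilde Y_k=Y_k+(1-\kappa)\sum_{j<k}Y_j$$

has increments $\xi_k+\delta_k$ and stays in $2C$. By Lemma 2.1(3), the $m$-step cost of the random walk with support $2C$ is at most $2mw/n$. Proposition C.2 then shows that an $m$-step walk stays in $E=2K_0D$ with probability at least $\exp(-4K_0mw^2/n^2)$.

Split the noise into at most $2n/m$ independent blocks of length $m$, extending the last block if necessary. With probability at least $\exp(-8K_0w^2/n)$, all partial sums within all blocks lie in $E$.

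On this event, apply summation by parts to $Z_k=\sum_{i\le k}\kappa^{k-i}\xi_i$, block by block. The current block contributes a point of $2E$. The $j$th preceding block contributes a point of $2\kappa^{(j-1)m}E$. If a preceding block exists, then $(1-\kappa)m\ge1/2$, so $\kappa^m\le e^{-1/2}$. Summing gives $Z_k\in8E$ for all $k\le n$.

Together with Proposition C.2, this shows that for every $\kappa\in[0,1]$ and $K_1=16K_0$,

$$\log\big(1/p_n(K_1D)\big)\le K_1w^2/n.$$

Since $K_1D=(K_1C)^{4K_1w/n}$,

$$\Phi_n(K_1C)\le\big(4K_1+\sqrt{2K_1}\big)w\le6K_1w.$$

The quantity $\Phi_n(tC)$ is nonincreasing in $t$, so $K=6K_1$ proves the lower bound. The upper bound is Theorem 3.1. □

## D. Proof of the Counterexamples

*Part 1.* Fix $0<\delta<1/2$ and an integer $R\ge\delta^{-2}$. Let

$$C=\{x\in[-R,R]:\operatorname{dist}(x,\mathbb Z)\ge\delta\}.$$

The mean of $u_0$ on $[-R,R]$ is $\delta^2$, so (B.4) gives $\alpha\le3\delta^2$.

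If $r\le\delta/2$, then $C^r$ omits every point at distance less than $\delta/2$ from an integer. Each step lands among those points with conditional probability at least $\delta/5$. Thus $\omega(r)\ge\sqrt{2\delta/5}\ge\delta/2$. It follows that $\Phi\ge\delta/2$ and $\alpha/\Phi\le6\delta$.

*Part 2.* Take $\sigma=1$, $s_1=0$ and $C=[-R,R]$. Then $w_1=\mathbb E(|\xi_1|-R)_+\le e^{-R^2/2}$. Separating the cases $r\le1$ and $r>1$ gives

$$\Phi_1(C)\ge\mathbb P(|\xi_1|>R+1)^{1/2}=e^{-R^2/4-O(R)}.$$

The ratio tends to zero as $R\to\infty$. □
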